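\documentclass[journal,onecolumn]{IEEEtran}
\usepackage[T1]{fontenc}
\usepackage{cite}
\usepackage{amsmath,amssymb}
\usepackage{enumerate}

\newcommand{\R}{\mathbb{R}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\qed}{\hfill$\square$}
\newtheorem{assumption}{Assumption}
\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newtheorem{remark}{Remark}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newenvironment{pf}{\par\noindent\textit{Proof:} }{\par}

\begin{document}
\title{Velocity Convergence Without Reciprocity in Monotone Consensus Networks with Saturating or Asymptotically Linear Sensing}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Agents that run a consensus protocol through biased or saturating hardware may drift apart, and the question is then whether their velocities settle. Xu, Morella Violeta, and Garc\'ia de Marina proved that they do when actuation is ideal, the graph is bidirectional, and the two sensing maps of each edge are $C^1$ with comparable derivatives. This paper treats scalar first-order agents on any fixed directed graph, with continuous non-decreasing actuation and sensing maps acting together. If each tail of each sensing map is bounded or has asymptotically linear increments of positive slope, then the velocity vector converges. Its limit solves static equations and depends neither on the initial state nor on vanishing additive disturbances. The tail condition is needed only at agents that can be pulled without bound in both directions, and the earlier hypotheses exclude such agents. Given only the graph and which tails are bounded, the absence of such agents is necessary and sufficient for convergence under every choice of maps. For linear sensing on a strongly connected graph, the velocities align exactly when the closures of the actuator ranges intersect. A three-agent example with analytic, strictly increasing maps shows that monotonicity alone does not give convergence.
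\end{abstract}

\section{Introduction}

\IEEEPARstart{S}{aturation}, dead zones, and calibration errors change what a consensus protocol does in the long run. The agents need not come to rest, and they may separate into groups that travel at different speeds. Xu, Morella Violeta, and Garc\'ia de Marina \cite{xu} model these effects by monotone maps that need not vanish at the origin. They work on connected bidirectional graphs and analyze one channel at a time. With ideal sensing, the velocities align if the actuator ranges share an interval of positive length \cite[Thm.~1]{xu}. With ideal actuation, every velocity converges if the sensing maps $\psi_{ij}$ are $C^1$ and, for some $K\ge1$,
\begin{equation}\label{eq:paired}
K^{-1}\psi'_{ji}(-s)\le\psi'_{ij}(s)\le K\psi'_{ji}(-s),\qquad s\in\R
\end{equation}
\cite[Thm.~2(ii)]{xu}. This paired-sensitivity condition makes the velocity dynamics cut-balanced in the sense of \cite{ht}. It fails for a one-way link, and for two sensors whose dead zones or saturation thresholds differ. Moreover, the theorem does not say which clusters form.

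Other results on clustering also use reciprocity. Aeyels and De Smet \cite{ads,dsa} determine the clusters and their velocities for saturating couplings that are antisymmetric up to agent weights. Without reciprocity, the natural tools come from order-preserving, translation-invariant dynamics. The convergence theorems in \cite{as,lins} apply when the relative states stay bounded. For unbounded relative states, the usual object is the average velocity, or cycle time, which may fail to exist \cite{gk}. In discrete time it exists for piecewise affine maps \cite{kohlberg}, whose dynamics reduce to the bounded case \cite[Lemma~4.5]{lins}, and for maps definable in an o-minimal structure \cite{bgv}. To our knowledge, no earlier result gives convergence of the instantaneous velocities for general non-reciprocal saturating couplings.

This paper proves such a result. The proof never differentiates the maps, and apart from continuity and monotonicity it restricts only their behavior at infinity. For scalar first-order agents on a fixed directed graph, the contributions are the following.
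\begin{itemize}
\item[1)] With both channels shifted at once, the velocities converge under a tail condition, Assumption~\ref{ass:tail}. The limit is the same for all initial states and is robust to small additive disturbances (Theorem~\ref{thm:main}). The condition holds for all bounded sensing maps, for linear sensing, and under the hypotheses of each of the three theorems of \cite{xu}.
\item[2)] A finite combinatorial test identifies exactly those patterns of bounded and unbounded tails that force velocity convergence (Theorem~\ref{thm:exact}).
\item[3)] For these patterns, finitely many static equations and inequalities determine the clusters and their velocities (Corollary~\ref{cor:clusters}).
\item[4)] For linear sensing on a strongly connected graph, the range condition of \cite[Thm.~1]{xu} is replaced by a necessary and sufficient one, and the limit is identified when it fails (Corollary~\ref{cor:act}).
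\end{itemize}
We obtain no convergence rate. The exponential estimate in \cite[Thm.~3]{xu} and the convergence of relative states in \cite[Thm.~1]{xu} are therefore not superseded.

Sections~\ref{sec:notation} and~\ref{sec:model} set up the model. Section~\ref{sec:main} contains the two theorems, Section~\ref{sec:limit} computes the limit, and Section~\ref{sec:examples} gives examples. The auxiliary lemmas are proved in the appendices.

\section{Notation}\label{sec:notation}

For $y\in\R^N$, the largest and smallest entries are $\max y$ and $\min y$, and $\|y\|$ is the maximum norm. Vector inequalities hold entrywise, and $\one$ is the vector of ones. A non-decreasing function on $\R$ is extended to $[-\infty,\infty]$ by its limits.

The agents form the node set $\mathcal V=\{1,\dots,N\}$ of a directed graph $\mathcal G=(\mathcal V,\mathcal E)$ without loops. An arc $(i,j)$ means that agent $i$ measures $x_i-x_j$, and $\mathcal N_i=\{j:(i,j)\in\mathcal E\}$. No connectivity is assumed unless stated.

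Borrowing a term from \cite{gk}, we call a continuous field $h:\R^N\to\R^N$ \emph{topical} if
\begin{equation}\label{eq:topical}
y_i-z_i=\max(y-z)\quad\Longrightarrow\quad h_i(y)\le h_i(z).
\end{equation}
If $h$ is topical, so are $y\mapsto-h(-y)$ and $h-c$ for every $c\in\R^N$. The Collatz--Wielandt numbers of $h$ (see \cite{gg}) are
\[
\overline\lambda(h)=\inf_y\,\max h(y),\qquad \underline\lambda(h)=\sup_y\,\min h(y).
\]

\section{Shifted actuation and sensing modeling}\label{sec:model}

\subsection{Closed loop and objective}

In the model of \cite{xu}, agent $i$ has an actuation map $F_i$ and sensing maps $\psi_{ij}$, and $\dot x_i=F_i\big(-\sum_{j\in\mathcal N_i}\psi_{ij}(x_i-x_j)\big)$. We work with $f_{ij}(s):=-\psi_{ij}(-s)$, also called sensing maps, and add a continuous disturbance $e:[0,\infty)\to\R^N$:
\begin{equation}\label{eq:sys}
\dot x=g(x)+e(t),\qquad g_i(x)=F_i(u_i(x)),\qquad u_i(x)=\sum_{j\in\mathcal N_i}f_{ij}(x_j-x_i).
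\end{equation}
Unless a disturbance is mentioned, $e=0$. The objective is to decide whether $\dot x(t)$ converges and to find its limit.

\begin{assumption}\label{ass:mono}
\textit{Monotone Maps -} All $F_i,f_{ij}:\R\to\R$ are continuous and non-decreasing.
\end{assumption}

The field $g$ is then topical, because the premise of \eqref{eq:topical} gives $y_j-y_i\le z_j-z_i$ for all $j$.

\subsection{Tails and saturation patterns}

The upper tail of a non-decreasing map $f$ is \emph{bounded} if $f(+\infty)<\infty$. It is \emph{linear}, with slope $a\in(0,\infty)$, if
\begin{equation}\label{eq:tail}
f(s+\sigma)-f(s)\to a\sigma\quad\text{as }s\to+\infty,\text{ for every }\sigma\in\R.
\end{equation}
This holds, for instance, if $f'(s)\to a$. A bounded tail satisfies \eqref{eq:tail} with $a=0$ and is assigned slope zero. In both cases monotonicity makes \eqref{eq:tail} locally uniform in $\sigma$. Summing over steps of length at most one then gives
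\begin{equation}\label{eq:tail2}
\sup_{\sigma\ge0}\frac{|f(s+\sigma)-f(s)-a\sigma|}{1+|\sigma|}\to0,\qquad \frac{f(s)}{s}\to a.
\end{equation}
Lower tails are treated in the same way, with $s\to-\infty$ and with $\sigma\le0$ in \eqref{eq:tail2}. The \emph{saturation pattern} of the network consists of $\mathcal G$ and the list of bounded tails of the maps $F_i$ and $f_{ij}$.

A \emph{ranking} is a vector $r\in\{1,\dots,N\}^N$. It describes a configuration in which agents of different ranks are far apart. For an arc $(i,j)$, the \emph{exposed tail} of $f_{ij}$ is the upper one if $r_j>r_i$ and the lower one if $r_j<r_i$. No tail is exposed if $r_j=r_i$. Agent $i$ is
\begin{itemize}
\item \emph{pulled up} if some $f_{ij}$ has an unbounded exposed upper tail;
\item \emph{pulled down} if some $f_{ij}$ has an unbounded exposed lower tail;
\item \emph{torn} if it is pulled both ways, and \emph{free} if it is pulled neither way.
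\end{itemize}
A ranking is \emph{admissible} if $F_i(+\infty)$ is finite for each agent pulled only up and $F_i(-\infty)$ is finite for each agent pulled only down. Any other ranking would force an infinite velocity. A pattern is \emph{tear-free} if no admissible ranking has a torn agent. Related combinatorial conditions at infinity are used in \cite{agh} to prove the existence of eigenvectors.

\section{Velocity convergence under shifted actuation and sensing}\label{sec:main}

\subsection{Requirements for the analysis}

\begin{assumption}\label{ass:tail}
\textit{Tails at Torn Agents -} If agent $i$ is torn in an admissible ranking, then every tail of its maps $f_{ij}$ that is exposed in this ranking is bounded or linear.
\end{assumption}

The assumption is unchanged by horizontal shifts, vertical shifts, and positive scalings, so it can be checked on the nominal maps. It holds on every graph, with any actuators, if each sensing tail is bounded or linear. It imposes nothing on a tear-free pattern.

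\begin{proposition}\label{prop:free}
\textit{Tear-Free Patterns -} Let Assumption~\ref{ass:mono} hold.
\begin{enumerate}[(a)]
\item If all sensing maps are bounded, the pattern is tear-free.
\item Let $\mathcal G$ be bidirectional and all $F_i$ be onto. Suppose that, on every arc, $f_{ij}(+\infty)=+\infty$ if and only if $f_{ji}(-\infty)=-\infty$. Then all agents are free in every admissible ranking.
\item Let all $F_i$ be onto and each sensing map be bounded or onto. Let $\mathcal U$ be the graph of arcs whose maps are onto. The pattern is tear-free if and only if each weakly connected component of $\mathcal U$ has a node reachable from all its nodes.
\end{enumerate}
\end{proposition}
\begin{pf}
Part (a) is immediate. In (b) and (c), a ranking is admissible exactly when every pulled agent is torn.

(b) Call an arc $(i,j)$ stretched if $r_j>r_i$ and $f_{ij}(+\infty)=+\infty$. The agents pulled up are the lower ends of stretched arcs, and the agents pulled down are their upper ends. An upper end of maximal rank would be pulled only down. Hence an admissible ranking has no stretched arc.

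(c) Fix an admissible ranking and a component. An agent of maximal rank in the component is not pulled up, so it is free. Thus no arc of $\mathcal U$ leaves the set of these agents, and the same holds for the agents of minimal rank. A node reachable from all nodes belongs to both sets. The ranking is then constant on the component, and no agent there is torn.

Conversely, a component without such a node contains two distinct strongly connected components $S,S'$ that no arc leaves. Let $q_i$ be the probability that the simple random walk on $\mathcal U$ from $i$ visits $S$. Then $q=1$ on $S$, $q=0$ on $S'$, and $q_i$ is the mean of $q$ over the out-neighbors of $i$, if there are any. Rank the agents by $q$. Every pulled agent is torn, and some arc of the component joins different ranks. \qed
\end{pf}

Integrating \eqref{eq:paired} over a half-line gives the tail equivalence in (b). So Assumption~\ref{ass:tail} holds under the hypotheses of \cite[Thm.~2(ii)]{xu}. Part (b) also covers \cite[Thm.~3]{xu}, where all maps are onto.

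\subsection{Convergence analysis}

We use five lemmas, proved in Appendices~\ref{app:1}--\ref{app:5}. The first is the standard comparison principle; compare \cite{ct} and \cite[Thm.~2(i)]{xu}. The second is a continuous-time counterpart of known results on the step size of averaged and firm nonexpansive maps \cite{bbr,gw}.

\begin{lemma}\label{lem:comp}
\textit{Comparison -} Let $h$ be topical, and let $\dot y=h(y)+e$ and $\dot z=h(z)+\tilde e$ with $e,\tilde e$ continuous. Then, for $t\ge s$,
\begin{equation}\label{eq:comp}
\max\big(y(t)-z(t)\big)\le\max\big(y(s)-z(s)\big)+\int_s^t\max(e-\tilde e).
\end{equation}
Each initial state gives a unique solution on $[0,\infty)$, and the distance between two solutions with the same $e$ is non-increasing. If $e=0$, then $\max(y(t+\tau)-y(t))$ for $\tau>0$, $\max\dot y(t)$, $-\min\dot y(t)$, and $\|\dot y(t)\|$ are non-increasing in $t$.
\end{lemma}

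\begin{lemma}\label{lem:ext}
\textit{Extreme Velocities -} Let $h$ be topical and $\dot y=h(y)$, with $\dot y$ uniformly continuous on $[0,\infty)$. Then $\max\dot y(t)\to\overline\lambda(h)$ and $\min\dot y(t)\to\underline\lambda(h)$.
\end{lemma}

The remaining lemmas require Assumptions~\ref{ass:mono} and~\ref{ass:tail}.

\begin{lemma}\label{lem:lim}
\textit{Limit Fields -} Let $(x^n)$ be a sequence with $g(x^n)$ bounded. There are a subsequence, an admissible ranking $r$, and $p\in\R^N$ such that $u_i(x^n)\to u_i^*\in[-\infty,\infty]$ and
\begin{equation}\label{eq:rank}
x_j^n-x_i^n\to p_j-p_i\ \text{ if }r_j=r_i,\qquad x_j^n-x_i^n\to+\infty\ \text{ if }r_j>r_i.
\end{equation}
For a free or torn agent $i$, let $a_{ij}$ be the slope of the exposed tail of $f_{ij}$, with $a_{ij}=0$ if there is none.
\begin{enumerate}[(a)]
\item The maps $y\mapsto g(x^n-p+y)$ converge locally uniformly to a topical field $h$, called a \emph{limit field}. An agent pulled only up has $u_i^*=+\infty$, and one pulled only down has $u_i^*=-\infty$. If $u_i^*$ is infinite, then $h_i\equiv F_i(u_i^*)$. Otherwise $h_i(y)=F_i(b_i+U_i(y))$, where $b_i\in\R$ and
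\[
U_i(y)=\sum_{j\in\mathcal N_i,\ r_j=r_i}f_{ij}(y_j-y_i)+\sum_ja_{ij}(y_j-y_i).
\]
For a free agent, $b_i$ is the sum of the limits of its exposed tails.
\item Suppose also that $x^n/s_n\to c$ with $s_n\to\infty$. Then $c_j>c_i$ implies $r_j>r_i$, and $h(y+tc)=h(y)$ for all $y$ and $t$. For a free or torn agent, $u_i(x^n)/s_n\to\sum_ja_{ij}(c_j-c_i)$.
\end{enumerate}
Moreover, for all $R,\gamma>0$ there is $\sigma>0$ such that
\begin{equation}\label{eq:uc}
\|g(x)\|\le R,\quad\|x'-x\|\le\sigma\quad\Longrightarrow\quad\|g(x')-g(x)\|\le\gamma.
\end{equation}
\end{lemma}

The constants $b_i$ of torn agents may vary continuously, so there may be infinitely many limit fields. Their asymptotic speeds nevertheless take finitely many values.

\begin{lemma}\label{lem:fin}
\textit{Finitely Many Limit Speeds -} For each $c\in\R^N$ there is a finite set $\Lambda_c$ such that, for every limit field $h$ and every solution of $\dot y=h(y)-c$, the speed $\|\dot y(t)\|$ is non-increasing and tends to an element of $\Lambda_c$.
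\end{lemma}

Call $c\in\R^N$ \emph{consistent} if there are $z^n\in\R^N$ and $s_n\to\infty$ with
\begin{equation}\label{eq:cons}
z^n/s_n\to c,\qquad g(z^n)\to c.
\end{equation}
The rays $z^n+tc$ replace the invariant half-lines of \cite{kohlberg}, which need not exist here.

\begin{lemma}\label{lem:ray}
\textit{Confinement Near a Ray -} Let \eqref{eq:cons} hold and $\kappa>0$. There are $\eta>0$ and infinitely many $n$ such that every solution of \eqref{eq:sys} with $\sup_t\|e(t)\|\le\eta$ satisfies
\[
\|x(t)-z^n-tc\|\le\|x(0)-z^n\|+\kappa t,\qquad t\ge0.
\]
\end{lemma}

\begin{theorem}\label{thm:main}
\textit{Velocity Convergence -} Consider \eqref{eq:sys} on any directed graph, under Assumptions~\ref{ass:mono} and~\ref{ass:tail}. There is $\chi\in\R^N$, depending only on $g$, with the following properties.
\begin{enumerate}[(i)]
\item If $e=0$, or more generally $e(t)\to0$, every solution satisfies $\dot x(t)\to\chi$.
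\item For every $\gamma>0$ there is $\eta>0$ such that $\limsup_t\|e(t)\|<\eta$ implies $\limsup_t\|\dot x(t)-\chi\|\le\gamma$ for every solution.
\item The vector $\chi$ is the only consistent vector. For each $\varepsilon>0$ the equation $\varepsilon z=g(z)$ has a unique solution $z^\varepsilon$, and $\varepsilon z^\varepsilon\to\chi$ as $\varepsilon\downarrow0$.
\end{enumerate}
\end{theorem}
\begin{pf}
We first identify $\chi$ as an average velocity. We then show that a velocity close to $\chi$ stays close to it, and pass from one solution to all others by continuation.

(Average velocity) We use the discounted equation familiar from stochastic games; see \cite{bgv}. Take $R>\|g(0)\|/\varepsilon$. By \eqref{eq:topical}, $g_i(z)-\varepsilon z_i$ is negative on the face $z_i=R$ of the cube $[-R,R]^N$ and positive on the face $z_i=-R$. The Poincar\'e--Miranda theorem gives a solution $z^\varepsilon$. If $z,z'$ are solutions and $i$ maximizes $z_i-z_i'$, then $\varepsilon(z_i-z_i')=g_i(z)-g_i(z')\le0$. Hence the solution is unique, and $\|\varepsilon z^\varepsilon\|\le\|g(0)\|$.

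Each accumulation point of $\varepsilon z^\varepsilon$ as $\varepsilon\downarrow0$ is consistent, with $s_n=1/\varepsilon_n$. For any consistent $c$, Lemma~\ref{lem:ray} gives $x(t)/t\to c$ along all undisturbed solutions. So there is exactly one consistent vector $\chi$, which proves (iii).

(Trapping) Put $D(x)=\|g(x)-\chi\|$ and
\[
\mathcal C_\kappa=\{x:\ \|x-s\chi\|\le\kappa s\text{ for some }s\ge1/\kappa\}.
\]
Fix any $\gamma>0$ so small that $\Lambda_\chi\cap(0,2\gamma]=\emptyset$. Using a gap in the limit values of a Lyapunov function is a standard device for perturbed flows \cite{benaim}. We claim that some $\kappa>0$ has the following property.

\smallskip
\noindent(T) If $x$ solves \eqref{eq:sys} with $\sup_t\|e(t)\|\le\kappa$, and if $x(t_0)\in\mathcal C_\kappa$ and $D(x(t_0))\le2\gamma$, then there is $t_1\ge t_0+1$ with $D(x(t_1))\le\gamma$ and $D(x(t))\le3\gamma$ on $[t_0,t_1]$.
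\smallskip

Suppose not. For $\kappa=1/n$ take a violating solution $x^n(\cdot)$, with time shifted so that $t_0=0$. Then $g(x^n(0))$ is bounded, and $x^n(0)/s_n\to\chi$ for some $s_n\ge n$. Apply Lemma~\ref{lem:lim} to $x^n(0)$ to get a subsequence, a vector $p$, and a limit field $h$ invariant under translations along $\chi$. Let $\dot y=h(y)-\chi$ with $y(0)=p$, and set
\[
Y^n(t)=x^n(0)-p+y(t)+t\chi.
\]
On compact time intervals, $g(Y^n(t))$ converges uniformly to $h(y(t)+t\chi)=h(y(t))=\dot Y^n(t)$. Since $Y^n(0)=x^n(0)$, inequality \eqref{eq:comp}, used in both directions, gives $x^n-Y^n\to0$ uniformly on such intervals. By Lemma~\ref{lem:lim}(a),
\[
D(x^n(t))\to\|h(y(t))-\chi\|=\|\dot y(t)\|
\]
uniformly on compact intervals. By Lemma~\ref{lem:fin}, the right side is non-increasing, starts at or below $2\gamma$, and has its limit in $\Lambda_\chi$. That limit must be zero. Choose $t_1\ge1$ with $\|\dot y(t_1)\|<\gamma$. For large $n$, the solution $x^n$ satisfies the conclusion of (T), a contradiction.

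(One trapped solution) Take $z^n,s_n$ satisfying \eqref{eq:cons} for $\chi$. Apply Lemma~\ref{lem:ray} with $\kappa/2$, and decrease its $\eta$ so that $\eta\le\min\{\kappa,\gamma\}$. Among the indices it provides, fix $n$ with $s_n\ge1/\kappa$, $\|z^n-s_n\chi\|\le\kappa s_n/2$, and $D(z^n)\le\gamma$.

Let $e$ satisfy $\limsup_t\|e(t)\|<\eta$. After moving the time origin we may assume $\sup_t\|e(t)\|\le\eta$. Write $x^\xi$ for the solution with this disturbance and initial state $\xi$. Then
\[
\|x^\xi(t)-(s_n+t)\chi\|\le\|\xi-z^n\|+\tfrac\kappa2(s_n+t).
\]
Thus every $x^\xi$ lies in $\mathcal C_\kappa$ for all large $t$, and the solution from $z^n$ lies there for all $t\ge0$.

Let $\Omega$ be the set of $\xi$ such that $D(x^\xi(t))\le\gamma$ at arbitrarily large times. Suppose that $x^\xi(t)\in\mathcal C_\kappa$ for all $t\ge t_0$ and that $D(x^\xi(t_0))\le2\gamma$. Repeated use of (T) gives
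\begin{equation}\label{eq:trap}
\xi\in\Omega\qquad\text{and}\qquad D(x^\xi(t))\le3\gamma\ \text{ for all }t\ge t_0.
\end{equation}
In particular, $z^n\in\Omega$.

(Continuation) Take $\sigma$ from \eqref{eq:uc} with $R=\|\chi\|+\gamma$. Let $\xi\in\Omega$ and $\|\xi'-\xi\|\le\sigma$. By Lemma~\ref{lem:comp}, the two solutions remain within distance $\sigma$. Hence $D(x^{\xi'}(t))\le2\gamma$ at arbitrarily large times, and \eqref{eq:trap} gives $\xi'\in\Omega$. Every point is reached from $z^n$ in finitely many steps of length at most $\sigma$, so $\Omega=\R^N$.

Now \eqref{eq:trap} applies to every solution and yields $\limsup_t\|\dot x(t)-\chi\|\le3\gamma+\eta\le4\gamma$. Since $\gamma$ can be taken arbitrarily small, (ii) follows, and (ii) implies (i). \qed
\end{pf}

\subsection{Exactness of the pattern condition}

\begin{theorem}\label{thm:exact}
\textit{Exact Pattern Criterion -} For a saturation pattern, the following are equivalent.
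\begin{enumerate}[(a)]
\item The pattern is tear-free.
\item For all maps with this pattern that satisfy Assumption~\ref{ass:mono}, the velocity of every undisturbed solution converges.
\item Statement (b) holds for globally Lipschitz maps.
\end{enumerate}
If every $\mathcal N_i$ is nonempty and no actuator tail is bounded, the equivalence remains true with all $F_i$ fixed to the identity.
\end{theorem}
\begin{pf}
Theorem~\ref{thm:main} gives (a)$\Rightarrow$(b), and (b)$\Rightarrow$(c) is trivial. Suppose that an agent $o$ is torn in an admissible ranking $r$. We construct globally Lipschitz maps with the given pattern for which
\[
x_i(t)=2r_it\quad(i\ne o),\qquad x_o(t)=2r_ot+1-\cos t
\]
is a solution. Its velocity does not converge.

For each map to be constructed, let $d(s)=\alpha^+\max\{s-2,0\}+\alpha^-\min\{s+2,0\}$, where $\alpha^\pm$ is $0$ if the corresponding tail must be bounded and $1$ otherwise. If $f_{ij}$ has no unbounded exposed tail, set $f_{ij}=d$. This map vanishes along the trajectory.

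For the other arcs, $s_{ij}(t)=x_j(t)-x_i(t)$ starts at zero and satisfies $|\dot s_{ij}|\ge1$, so it parametrizes a half-line. Let $n_i^+$ and $n_i^-$ count the arcs that pull $i$ up and down. Set $f_{ij}=d$ off this half-line, and on it define
\[
f_{ij}(s_{ij}(t))=
\begin{cases}
t/n_i^+,& r_j>r_i,\ i\ne o,\\
(t+\sin t)/n_i^+,& r_j>r_i,\ i=o,\\
-t/n_i^-,& r_j<r_i.
\end{cases}
\]
These maps are non-decreasing and globally Lipschitz, and they have the prescribed tails.

Along the trajectory, $u_o=\sin t$, and $u_i=0$ for every other free or torn agent. An agent pulled only up has $u_i=t$, and one pulled only down has $u_i=-t$. Set $F_i(u)=2r_i+d(u)$ for $i\ne o$, and $F_o(u)=2r_o+d(u)+\max\{-1,\min\{1,u\}\}$. Admissibility makes every term $d(u_i)$ vanish, so $\dot x_i=F_i(u_i)$ for all $i$.

If no actuator tail is bounded, all agents are free or torn. We may then take identity actuators and add $2r_i$ to one sensing map of each agent. \qed
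\end{pf}

\section{The limiting velocities}\label{sec:limit}

\subsection{Tear-free patterns}

\begin{corollary}\label{cor:clusters}
\textit{Cluster Equations -} Let Assumption~\ref{ass:mono} hold and the pattern be tear-free. A vector $c\in\R^N$ equals $\chi$ if and only if there are an admissible ranking $r$ and $p\in\R^N$ such that $c_i\le c_j$ whenever $r_i\le r_j$, and
\begin{equation}\label{eq:clusters}
c_i=F_i\Big(\sum_{r_j=r_i}f_{ij}(p_j-p_i)+\sum_{r_j>r_i}f_{ij}(+\infty)+\sum_{r_j<r_i}f_{ij}(-\infty)\Big),\qquad i\in\mathcal V,
\end{equation}
where the sums run over $j\in\mathcal N_i$.
\end{corollary}
\begin{pf}
No agent is torn, so infinities of opposite signs never occur together in \eqref{eq:clusters}. For $c=\chi$, apply Lemma~\ref{lem:lim} to a sequence satisfying \eqref{eq:cons}. Part (b) gives the ordering, and \eqref{eq:rank} gives \eqref{eq:clusters}. Conversely, $z^n=p+nr+n^2c$ and $s_n=n^2$ satisfy \eqref{eq:cons}, so $c=\chi$ by Theorem~\ref{thm:main}(iii). \qed
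\end{pf}

\begin{remark}
\textit{Accumulated Sensitivity -} Consider $C^1$ maps in the setting of Proposition~\ref{prop:free}(b), and an arc with $\chi_i\ne\chi_j$. All agents are free in the ranking of Corollary~\ref{cor:clusters}. Hence $x_j-x_i$ eventually moves along a bounded tail of $f_{ij}$, at a speed bounded away from zero. A change of variables gives $\int_0^\infty f_{ij}'(x_j-x_i)\,\mathrm dt<\infty$. So arcs with infinite accumulated sensitivity join agents with equal limits, which recovers the remaining assertion of \cite[Thm.~2(ii)]{xu}.
\end{remark}

\subsection{Asymptotically linear sensing}

Let $J_i$ be the closure of the range of $F_i$, and let $\Pi_i$ be the nearest-point projection onto this interval.

\begin{corollary}\label{cor:act}
\textit{Exact Range Condition -} Let Assumption~\ref{ass:mono} hold, and let $\mathcal G$ be strongly connected with $N\ge2$. Suppose that both tails of each $f_{ij}$ are linear with the same slope $a_{ij}$. Then $\chi$ solves
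\begin{equation}\label{eq:obst}
c_i=\Pi_i\bigg(\frac{\sum_{j\in\mathcal N_i}a_{ij}c_j}{\sum_{j\in\mathcal N_i}a_{ij}}\bigg),\qquad i\in\mathcal V.
\end{equation}
The velocities align if and only if $\bigcap_iJ_i\ne\emptyset$. Otherwise $\chi$ is the unique solution of \eqref{eq:obst}, with $\max\chi=\max_i\inf J_i$ and $\min\chi=\min_i\sup J_i$.
\end{corollary}
\begin{pf}
By Theorem~\ref{thm:main}(iii) and \eqref{eq:tail2}, $\varepsilon u_i(z^\varepsilon)\to\beta_i:=\sum_ja_{ij}(\chi_j-\chi_i)$ and $F_i(u_i(z^\varepsilon))\to\chi_i$. Thus $\chi_i\in J_i$, with $\chi_i=\sup J_i$ if $\beta_i>0$ and $\chi_i=\inf J_i$ if $\beta_i<0$. This is \eqref{eq:obst}.

The value of a constant solution lies in every $J_i$. If $c$ is a nonconstant solution, some agent with $c_i=\max c$ has a neighbor with a smaller entry, so $c_i=\inf J_i$. Since $c_k\in J_k$ for all $k$, we get $\max c=\max_k\inf J_k$. Likewise $\min c=\min_k\sup J_k$, and the intersection is empty.

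Finally, let the intersection be empty, and let $c,c'$ be solutions with $m=\max(c-c')>0$. Each $\Pi_i$ is non-decreasing and $1$-Lipschitz, so $c_i-c_i'=m$ forces $c_j-c_j'=m$ for all $j\in\mathcal N_i$. Strong connectivity gives $c=c'+m\one$, contradicting $\max c=\max c'$. \qed
\end{pf}

After a change of variables, \eqref{eq:obst} is the equilibrium equation of interval consensus \cite{fontan}. Here it governs velocities.

\section{Examples}\label{sec:examples}

Three examples with three agents are worked out exactly. The first shows that a horizontal sensor shift alone can split a network. Let $\phi$ be continuous, odd, and strictly increasing, with $\phi(+\infty)=1$, and consider
\[
\dot x_1=\phi(x_2-x_1+d),\qquad\dot x_2=\phi(x_1-x_2)+\phi(x_3-x_2),\qquad\dot x_3=\tfrac32+\phi(x_2-x_3).
\]
For $d<0$, solve $\phi(s+d)+\phi(s)=1$ and put $c=\phi(s+d)<\frac12$. Corollary~\ref{cor:clusters}, with $r=(1,1,2)$ and $p_2-p_1=s$, gives $\chi=(c,c,\frac12)$. For $d>0$, solve $2\phi(s+d)+\phi(s)=\frac32$ and put $c=\phi(s+d)\in(\frac12,1)$. The constant ranking, with $p_2-p_1=s$ and $p_3-p_2=\phi^{-1}(\frac32-c)$, gives $\chi=c\one$. When $\phi=\operatorname{erf}$, the two sensitivities on the edge $\{1,2\}$ have ratio $e^{-2ds-d^2}$ at separation $s$. So \eqref{eq:paired} fails for every $d\ne0$.

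The second example shows that \eqref{eq:paired} cannot simply be deleted from \cite[Thm.~2(ii)]{xu}. Let the difference quotients of $f$ lie in a compact subinterval of $(0,\infty)$, and consider
\[
\dot x_1=2+\tanh(x_2-x_1),\qquad\dot x_2=f(x_1-x_2)+(x_3-x_2),\qquad\dot x_3=-2+\tanh(x_2-x_3).
\]
We claim that if one solution has a convergent velocity, then the upper tail of $f$ is linear. Put $s=x_1-x_2$. The velocities are bounded and $\dot x_1-\dot x_3>2$, so $f(s)+s=\dot x_2+x_1-x_3\to\infty$. Hence $s\to\infty$ and $x_2-x_3=f(s)-\dot x_2\to\infty$, which gives $\dot x_1\to1$ and $\dot x_3\to-1$. If $\dot x_2\to c$, then for each $\tau$,
\[
s(t+\tau)-s(t)\to(1-c)\tau,\qquad f(s(t+\tau))-f(s(t))\to(1+c)\tau.
\]
The slope bounds force $|c|<1$. Since $f$ is Lipschitz and $s(t)$ takes all large values, \eqref{eq:tail} holds with $a=(1+c)/(1-c)$. In particular, for $f(s)=s+\frac12\sin s$ no solution has a convergent velocity, although all maps are analytic, strictly increasing, and globally Lipschitz.

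The third example shows that Assumption~\ref{ass:tail} cannot admit all unbounded tails of slope $0$ or $\infty$. Let $F_1\equiv2$, $F_3\equiv-2$, and let $F_2$ be the identity. Prescribe $x(0)=0$ and $\dot x_2=\omega(t):=\sin\log(1+t)$. This trajectory is a solution if
\[
f_{21}(x_1(t)-x_2(t))=q(t)+\omega(t),\qquad f_{23}(x_3(t)-x_2(t))=-q(t),
\]
with both maps zero on the unvisited half-lines. For $q(t)=\log(1+t)$ the maps are non-decreasing, and their visited tails are unbounded with derivatives tending to $0$. For $q(t)=t+t^2$ the derivatives tend to $\infty$. In both cases even $x_2(t)/t$ has no limit, which is the phenomenon found for discrete-time maps in \cite{gk}.

\section{Conclusion}

In the first-order monotone model \eqref{eq:sys}, bounded or asymptotically linear sensing tails give velocity convergence without reciprocity, smoothness, or connectivity. Convergence can fail only if some agent can be pulled without bound in both directions, and every pattern that allows this contains a nonconvergent network. Assumption~\ref{ass:tail} is sufficient for an individual network, but we do not claim that it is necessary. Convergence rates, and regular nonlinear tails such as power laws at torn agents, are not settled here.

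\appendices

\section{Proof of Lemma~\ref{lem:comp}}\label{app:1}
\begin{pf}
The function $\max(y-z)$ is locally Lipschitz. Its right derivative equals $\dot y_i-\dot z_i$ for some maximizing index $i$, and by \eqref{eq:topical} this is at most $e_i-\tilde e_i$. Integration gives \eqref{eq:comp}. Exchanging $y$ and $z$ gives the statement on distances, and hence uniqueness. Local existence is Peano's theorem. Comparison in both directions with $z\equiv0$, for which $\tilde e=-h(0)$, excludes finite escape.

If $e=0$, apply \eqref{eq:comp} to $y(\cdot+\tau)$ and $y$ in both orders. Dividing by $\tau$ and letting $\tau\downarrow0$ gives the statements on $\dot y$. \qed
\end{pf}

\section{Proof of Lemma~\ref{lem:ext}}\label{app:2}
\begin{pf}
By Lemma~\ref{lem:comp}, $\dot y$ is bounded and the limits
\[
m=\lim_{t\to\infty}\max\dot y(t),\qquad\rho(\tau)=\lim_{t\to\infty}\max\big(y(t+\tau)-y(t)\big)
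\]
exist. Clearly $m\ge\overline\lambda(h)$. By the Arzel\`a--Ascoli theorem, there are $t_n\to\infty$ such that $\dot y(t_n+\cdot)$ converges locally uniformly to a continuous function $w$. For all $s\ge0$ and $\tau>0$,
\[
\max w(s)=m,\qquad\max_i\int_s^{s+\tau}w_i=\rho(\tau).
\]
In particular, $\rho$ is continuous. Let $Z_i=\{s\ge0:w_i(s)=m\}$. If one interval of length $\tau$ lies in some $Z_i$, then $\rho(\tau)=m\tau$. Conversely, if $\rho(\tau)=m\tau$, then every interval $[s,s+\tau]$ lies in some $Z_i$.

The finitely many closed sets $Z_i$ cover $[0,\infty)$, so one of them has an interior point. Hence $\tau^*:=\sup\{\tau:\rho(\tau)=m\tau\}>0$. Suppose that $\tau^*<\infty$. By continuity $\rho(\tau^*)=m\tau^*$, so each interval $[s,s+\tau^*]$ with $0\le s\le\tau^*$ lies in some $Z_i$. Two distinct such intervals lie in the same $Z_i$. Their union is an interval longer than $\tau^*$, a contradiction.

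Thus $\rho(\tau)=m\tau$ for arbitrarily large $\tau$. For these $\tau$ and any $z\in\R^N$, comparison with the constant curve $z$ gives
\[
m\tau\le\max\big(y(\tau)-y(0)\big)\le2\|y(0)-z\|+\tau\max h(z).
\]
Therefore $m\le\overline\lambda(h)$. The claim on $\min\dot y$ follows by considering $y\mapsto-h(-y)$. \qed
\end{pf}

\section{Proof of Lemma~\ref{lem:lim}}\label{app:3}
\begin{pf}
Pass to a subsequence along which all $u_i(x^n)$ and all $x_j^n-x_i^n$ converge in $[-\infty,\infty]$. Having a finite limiting difference is an equivalence relation on $\mathcal V$, and the infinite limits order its classes totally. This defines $r$. Let $p_i$ be the limiting position of agent $i$ relative to a fixed member of its class. Then \eqref{eq:rank} holds.

(a) Let $y$ range over a compact set. If $i$ is pulled only up, all terms of $u_i(x^n-p+y)$ are bounded below, and one tends to $+\infty$ uniformly in $y$. So $g_i(x^n-p+y)\to F_i(+\infty)$ uniformly, and this value is finite because $g(x^n)$ is bounded. Agents pulled only down are symmetric. Hence $r$ is admissible.

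By Assumption~\ref{ass:tail}, all exposed tails of a free or torn agent now satisfy \eqref{eq:tail}. For such an agent,
\[
u_i(x^n-p+y)-u_i(x^n)\to U_i(y)-U_i(p)
\]
uniformly in $y$. This gives the stated $h_i$, with $b_i=u_i^*-U_i(p)$ when $u_i^*$ is finite. When $u_i^*$ is infinite, $F_i(u_i^*)=\lim g_i(x^n)$ is finite. For a free agent, $u_i^*$ equals $U_i(p)$ plus the limits of its exposed tails. Continuity and \eqref{eq:topical} pass to the limit.

(b) If $c_j>c_i$, then $x_j^n-x_i^n\to+\infty$, so $r_j>r_i$. In particular, $c$ is constant on each rank. The limit of $u_i(x^n)/s_n$ follows from \eqref{eq:tail2}, since the terms within a rank are bounded. If $u_i^*$ is finite, this limit is zero, and so $U_i(y+tc)=U_i(y)$. The other components of $h$ are constant.

If \eqref{eq:uc} failed, there would be sequences with $\|g(x^n)\|\le R$, $d^n\to0$, and $\|g(x^n+d^n)-g(x^n)\|>\gamma$. By (a), both $g(x^n+d^n)$ and $g(x^n)$ tend to $h(p)$ along a subsequence, a contradiction. \qed
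\end{pf}

\section{Proof of Lemma~\ref{lem:fin}}\label{app:4}
\begin{pf}
Passing to the limit in \eqref{eq:uc} shows that $\|h(y)\|<R$ and $\|y'-y\|\le\sigma$ imply $\|h(y')-h(y)\|\le\gamma$. Along a solution of $\dot y=h(y)-c$, the speed is non-increasing by Lemma~\ref{lem:comp}. So $h(y(t))$ is bounded and $y$ is Lipschitz, and therefore $\dot y$ is uniformly continuous. Lemma~\ref{lem:ext} gives
\[
\|\dot y(t)\|\to\max\{\overline\lambda(h-c),\,-\underline\lambda(h-c)\}.
\]

Let the type of a limit field consist of $r$ and the two sets $\{i:u_i^*=+\infty\}$ and $\{i:u_i^*=-\infty\}$. There are finitely many types, so it suffices to show that the two Collatz--Wielandt numbers depend only on the type.

By Lemma~\ref{lem:lim}(a), fields $h,\tilde h$ of the same type differ only in the constants $b_i$ of torn agents. Put $w_i=-M^{-r_i}$ with $M>1$. For a torn agent,
\[
\sum_ja_{ij}(w_j-w_i)\le M^{-r_i}\Big(\sum_{r_j>r_i}a_{ij}-(M-1)\sum_{r_j<r_i}a_{ij}\Big).
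\]
The last sum is positive, because the agent is pulled down by a linear tail. Fix $M$ so large that the right side is negative for all torn agents. Since $w$ is constant on each rank,
\[
U_i(y+\tau w)=U_i(y)+\tau\sum_ja_{ij}(w_j-w_i),
\]
and the added term vanishes for free agents. For one sufficiently large $\tau$ we therefore have
\[
\tilde h(y+\tau w)\le h(y)\le\tilde h(y-\tau w)\qquad\text{for all }y.
\]
Thus $\overline\lambda(\tilde h-c)\le\overline\lambda(h-c)$ and $\underline\lambda(\tilde h-c)\ge\underline\lambda(h-c)$. Exchanging the two fields gives equality. \qed
\end{pf}

\section{Proof of Lemma~\ref{lem:ray}}\label{app:5}
\begin{pf}
Apply Lemma~\ref{lem:lim} to $z^n$ and work along the resulting subsequence. Then $c_i=F_i(u_i^*)$. Put $\theta_i=1+\|c\|^2-c_i^2\ge1$. Choose $\delta>0$ with $2\delta\|c\|<1$ and $\delta\|\theta\|\le\kappa$, and set $c^\pm=c\pm\delta\theta$. We claim that
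\begin{equation}\label{eq:barrier}
\limsup_{n\to\infty}\ \sup_{t\ge0}\,u_i(z^n+tc^+)\le u_i^*,\qquad i\in\mathcal V.
\end{equation}

The difference $c_j^+-c_i^+=(c_j-c_i)(1-\delta(c_i+c_j))$ has the sign of $c_j-c_i$. By Lemma~\ref{lem:lim}(b), as $t$ grows, the argument of $f_{ij}$ stays fixed if $c_j=c_i$ and otherwise moves outward along the exposed tail.

If $u_i^*=+\infty$, there is nothing to prove. If $i$ is pulled only down, all terms of $u_i(z^n+tc^+)$ are bounded above, and one tends to $-\infty$ uniformly in $t$. It remains to treat a free or torn agent with $u_i^*<+\infty$. Below, $o(1)$ tends to zero with $n$, uniformly in $t\ge0$.

Each bounded exposed tail contributes $o(1)$ to $u_i(z^n+tc^+)-u_i(z^n)$. This proves \eqref{eq:barrier} if $Q_i:=\sum_ja_{ij}(c_j-c_i)^2$ is zero. Suppose that $Q_i>0$. Lemma~\ref{lem:lim}(b) and $u_i^*<+\infty$ give $\beta_i:=\sum_ja_{ij}(c_j-c_i)\le0$. Hence
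\[
\nu_i:=\sum_ja_{ij}(c_j^+-c_i^+)=(1-2\delta c_i)\beta_i-\delta Q_i<0.
\]
By \eqref{eq:tail2},
\[
u_i(z^n+tc^+)-u_i(z^n)=\nu_it+(1+t)\,o(1)\le o(1),
\]
which proves \eqref{eq:barrier}.

The same argument with the directions reversed gives $\liminf_n\inf_{t\ge0}u_i(z^n+tc^-)\ge u_i^*$. There $u_i^*>-\infty$ implies $\beta_i\ge0$, and $\nu_i$ is replaced by $(1+2\delta c_i)\beta_i+\delta Q_i>0$.

Each $F_i$ is non-decreasing and continuous on $[-\infty,\infty]$. So, for all large $n$ and all $t\ge0$,
\[
g(z^n+tc^+)\le c+\tfrac\delta2\one\le c^+-\tfrac\delta2\one,\qquad
g(z^n+tc^-)\ge c-\tfrac\delta2\one\ge c^-+\tfrac\delta2\one.
\]
Take $\eta=\delta/2$. By \eqref{eq:comp}, both $\max(x(t)-z^n-tc^+)$ and $\max(z^n+tc^--x(t))$ are non-increasing when $\sup_t\|e(t)\|\le\eta$. Since $\|c^\pm-c\|\le\kappa$, the lemma follows. \qed
\end{pf}

\end{document}
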